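# Perfectly secret keys from compound memoryless quantum sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boche and Janßen determined the forward secret-key capacity of regular compound classical-quantum-quantum (cqq) sources, and showed that the sender of such a source gains nothing from knowing her marginal distribution. We ask when the security index can be made exactly zero, while the error probability still vanishes only asymptotically. For every finite-dimensional compound cqq source, we bound this perfect-secrecy capacity by the relative entropy distance from the legitimate states to the Zariski closure of the states which the eavesdropper can imitate. The capacity is positive exactly when this distance is. We derive a multi-letter formula for it for all tap sources, in which the sender observes independent components of full support, the eavesdropper reads some of them, and the receiver holds an arbitrary quantum system. For tap sources, perfect secrecy costs no rate if the sender knows her marginal. Without this knowledge it can cost any fraction of the capacity, already for regular sources with two states. For semialgebraic tap sources, every rate above the perfect-secrecy capacity forces a security index of at least $2^{-Cn}$.

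## I. Introduction

The one-time pad is perfectly secure if its key is exactly uniform and exactly independent of the eavesdropper [2]. Keys distilled from correlated sources are usually required to have these properties only in the limit. This is the case in the work of Boche and Janßen [1] on compound cqq sources, where the legitimate parties know only a set containing the source state. Their protocols guarantee a security index of at most $2^{-cn^{1/16}}$ at blocklength $n$. For regular sources, they attain the same rate as protocols with sender marginal information (SMI), because the sender can estimate her marginal.

This paper examines how far that security guarantee can be improved. Estimation appears to be an obstacle: a wrong estimate has positive probability, and it may hand the key to the eavesdropper. We show that this leakage can be cancelled. With small probability, the sender deliberately produces a key which *avoids* the value the eavesdropper would guess. For a key with $M$ values, this can compensate an event of probability up to about $1/M$. The key rate is therefore limited by a relative entropy between marginals.

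A second effect is algebraic. Perfect secrecy is a system of polynomial identities in the source state. It extends automatically to the Zariski closure of the source, which may contain states far from all those that actually occur.

We prove the following.

1. For arbitrary compound cqq sources, we give a single-letter upper bound on the perfect-secrecy capacity which vanishes exactly when the capacity does.
2. For tap sources (Definition 1), we determine this capacity. In the formula of [1], an eavesdropper counts only at the marginals with which she occurs. In ours she counts at every marginal, with a discount equal to a relative entropy distance to a Zariski closure.
3. For tap sources with SMI, perfect secrecy is free. Consequently SMI can be valuable even for regular sources.
4. For semialgebraic sources, the upper bounds in 1 and 2 persist when a superexponentially small security index is allowed.

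### Related work

Forward key distillation goes back to Ahlswede and Csiszár [3] and Maurer [4], and to Devetak and Winter [5] for quantum sources. Compound sources are treated in [1, 6] under asymptotic security criteria. Exponentially small leakage for known classical sources is obtained in [7]. Perfect keys have been studied for special multiterminal sources of known distribution [8, 9].

For one known classical distribution, the existence of a perfectly private output is a question of linear dependence [10, 11]. Our positivity proof uses that idea on sums of tensor powers. We are not aware of earlier capacity results for perfect secrecy in which the eavesdropper varies with an unknown marginal.

Several tools are borrowed. Converses by hypothesis testing are in the spirit of [12], and turning a source into a channel by a one-time pad is from [4]. Exact extraction by permutation symmetry goes back to von Neumann and Elias [13]. We also use the Hoeffding decomposition [14], and Bernstein polynomials as in Bernoulli factories [15]. Algebraic obstructions to exact statistical tests are studied in [16].

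### Outline

Section II fixes notation, and Section III contains the definitions and results. Arbitrary sources are treated in Section IV. Sections V and VI treat tap sources without and with SMI. Section VII gives examples and the lower bound on the security index. Two lemmas on polynomials are proved in the appendices.

## II. Notation and preliminary results

Alphabets are finite, Hilbert spaces are finite-dimensional, and logarithms are binary. We write $[r]=\{1,\dots,r\}$, $\mathfrak P(\mathcal X)$ for the distributions on $\mathcal X$, $\pi$ for a uniform distribution, and $D$ for the relative entropy. The symbol $\mathbb E_q$ denotes expectation over i.i.d. letters with law $q$, and a bar denotes topological closure.

Let $\mathcal A$ be a subset of a state space or of a product of simplices. Its *Zariski closure* $Z(\mathcal A)$ consists of the points of that ambient set at which every real polynomial vanishing on $\mathcal A$ vanishes. It is compact. A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities.

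We use the compound cq coding theorem [17, 18]. For any set $\mathcal V$ of cq channels with common input alphabet and output space, every rate below $\inf_{V\in\mathcal V}\chi(\pi,V)$ is achievable with average error tending to zero uniformly on $\mathcal V$. Here $\chi$ is the Holevo quantity.

## III. Basic definitions and main results

### A. Source model

A compound cqq source is given by a nonempty set $\mathfrak I$ of states
$$\rho=\sum_{x\in\mathcal X}p(x)\,|x\rangle\langle x|\otimes\rho_{BE,x}.$$
The sender $A$, the receiver $B$ and the eavesdropper $E$ share $\rho^{\otimes n}$ for some $\rho\in\mathfrak I$. Let $\mathcal P$ be the set of sender marginals $p$. We write $\mathfrak I_p$ and $\overline{\mathfrak I}_p$ for the states with marginal $p$ in $\mathfrak I$ and in $\overline{\mathfrak I}$. Superscripts such as $AB$ denote sets of reduced states.

The source is *regular* if $p\mapsto\mathfrak I_p^{AB}$ and $p\mapsto\mathfrak I_p^{AE}$ are uniformly continuous in the Hausdorff distance. Every source with finitely many marginals is regular.

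**Definition 1.** Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_r$, and identify $\Sigma=\prod_j\mathfrak P(\mathcal X_j)$ with the product distributions on $\mathcal X$. We call $\mathfrak I$ a *tap source* if each $\rho\in\mathfrak I$ has a marginal $p\in\Sigma$ of full support and a *tap set* $S\subset[r]$ such that
$$\rho_{E,x}=|S,x_S\rangle\langle S,x_S|.$$
Here $x_S=(x_j)_{j\in S}$, and the vectors $|S,x_S\rangle$ are orthonormal.

The receiver's states are unrestricted. The marginal, the receiver's states and the tap set may depend on each other in any way.

### B. Perfectly secret keys: Definitions and results

An $(n,M,L)$ protocol consists of a stochastic *sender matrix* $W(l,m|x)$ from $\mathcal X^n$ to $[L]\times[M]$, and a POVM $(G_{lm})_m$ on $B^n$ for each $l$. It produces the public message $\Lambda$, the sender's key $K$ and the receiver's key $K'$. Its error is $\Pr(K\ne K')$, and its security index is
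$$s(\rho)=\log M-H(K)+I(K;\Lambda E^n)=D(\rho_{K\Lambda E^n}\|\pi\otimes\rho_{\Lambda E^n}).$$
With SMI, the matrix $W$ may depend on $p$.

The capacities $K_\to$ and $K_{\to,SMI}$ require the error and the index to vanish uniformly on $\mathfrak I$. By [1, Theorems 8 and 9],
$$K_{\to,SMI}(\mathfrak I)=\lim_{k\to\infty}\frac1k\inf_{p\in\mathcal P}\ \sup_{T\leftarrow U\leftarrow X^k}\Big(\inf_{\mathfrak I_p}I(U;B^k|T)-\sup_{\mathfrak I_p}I(U;E^k|T)\Big),\tag{1}$$
and $K_\to(\mathfrak I)$ has the same value if $\mathfrak I$ is regular. The supremum is over stochastic matrices generating $U$ from $X^k$ and $T$ from $U$.

**Definition 2.** A sender matrix, or a protocol, is *perfect* for $\mathfrak I$ if $s(\rho)=0$ for all $\rho\in\mathfrak I$. The capacity $K^0_\to(\mathfrak I)$ is the supremum of $\liminf\frac1n\log M_n$ over sequences of perfect $(n,M_n,L_n)$ protocols with $\log L_n=O(n)$ whose error tends to zero uniformly on $\mathfrak I$. The capacity $K^0_{\to,SMI}(\mathfrak I)$ is defined likewise with SMI.

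Without SMI, perfectness and error bounds pass from $\mathfrak I$ to $\overline{\mathfrak I}$ by continuity.

Let $\mathfrak E$ be the set of cq states on $AB$ of the form
$$\frac{(\mathrm{id}\otimes\mathcal N)(\sigma_{AE})}{\operatorname{tr}(\mathrm{id}\otimes\mathcal N)(\sigma_{AE})},\qquad\sigma\in\mathfrak I,\tag{2}$$
where $\mathcal N$ is a completely positive map from $E$ to $B$ for which the denominator is nonzero. These are the states which the eavesdropper can imitate with postselection. Set
$$\Delta(\mathfrak I)=\min\{D(\rho\|\tau):\ \rho\in\overline{\mathfrak I}^{AB},\ \tau\in Z(\mathfrak E)\}.$$
The minimum exists because $D$ is lower semicontinuous.

**Theorem 3.** Every compound cqq source satisfies $K^0_\to(\mathfrak I)\le\Delta(\mathfrak I)$. Moreover, $K^0_\to(\mathfrak I)>0$ if and only if $\Delta(\mathfrak I)>0$.

For a tap source, let $\mathcal Q_S$ be the set of $q\in\Sigma$ which agree, in all components outside $S$, with the marginal of some state in $\mathfrak I$ having tap set $S$. Define
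$$d_S(p)=\min_{q\in Z(\mathcal Q_S)}D(p\|q),$$
with $d_S=\infty$ if $S$ never occurs. For $p\in\overline{\mathcal P}$, at least one $d_S(p)$ is zero. With $X^k\sim p^k$, put
$$\Phi(p)=\sup_k\ \sup_{T\leftarrow U\leftarrow X^k}\ \min_{S\subset[r]}\Big\{\frac1k\Big(\min_{\overline{\mathfrak I}_p}I(U;B^k|T)-I(U;X_S^k|T)\Big)+d_S(p)\Big\}.$$

**Theorem 4.** Every tap source, regular or not, satisfies
$$K^0_\to(\mathfrak I)=\inf_{p\in\overline{\mathcal P}}\Phi(p).$$

**Theorem 5.** Every tap source satisfies $K^0_{\to,SMI}(\mathfrak I)=K_{\to,SMI}(\mathfrak I)$.

**Theorem 6.** Let $\mathfrak I$ be semialgebraic. Suppose that $R>\Delta(\mathfrak I)$, or that $\mathfrak I$ is a tap source and $R>K^0_\to(\mathfrak I)$. Then there is a constant $C=C(\mathfrak I,R)$ with the following property. Every sequence of protocols without SMI, with $M_n\ge2^{nR}$ and uniformly vanishing error, has
$$\sup_{\rho\in\mathfrak I}s(\rho)\ge2^{-Cn}$$
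for all large $n$.

Both achievability proofs construct sender matrices which are perfect for the whole source but need to be useful only at one marginal. Lemma 7 combines such matrices. For tap sources, Lemma 8 provides an ordinary protocol, and Lemma 9 provides the weights with which its leakage is cancelled.

## IV. Perfect secrecy for arbitrary sources

**Lemma 7.** Let $R>0$. Suppose that for each $p\in\overline{\mathcal P}$ there are $k$ and a sender matrix on $\mathcal X^k$, perfect for $\mathfrak I$, such that $I(K;\Lambda B^k)>kR$ on $\overline{\mathfrak I}_p$. Then $K^0_\to(\mathfrak I)\ge R$, and one can take $M_n=\lfloor2^{nR}\rfloor$.

*Proof.* Fix $p$ and its matrix. The states in $\overline{\mathfrak I}$ violating the strict inequality form a compact set, none of whose members has marginal $p$. The inequality therefore holds, with a uniform gap, for all states whose marginal is within some distance $3\eta_p>0$ of $p$. Cover $\overline{\mathcal P}$ by finitely many balls with centres $p_i$ and radii $\eta_{p_i}$.

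The sender computes the type of her first $\lceil\sqrt n\rceil$ letters. She announces an $i$ for which this type is within $2\eta_{p_i}$ of $p_i$, or $i=1$ if there is none. With probability tending to one uniformly, the true marginal is within $3\eta_{p_i}$ of $p_i$.

She applies the $i$-th matrix to successive blocks of the remaining letters and obtains pairs $(\Lambda_t,K_t)$. We regard $K_t$ as an element of a cyclic group. She draws a uniform key $m\in[M_n]$, encodes it as a codeword $(c_t(m))_t$, and announces all $\Lambda_t$ and $K_t+c_t(m)$. For every $i$, correct or not, the $K_t$ form a perfect one-time pad. Thus the protocol is perfect.

The receiver observes the cq channel $c\mapsto(K+c,\Lambda,B^k)$. Since $K$ is uniform, its Holevo quantity at uniform input is $I(K;\Lambda B^k)$. The compound coding theorem supplies the required codes. ∎

*Proof of Theorem 3.* Take a perfect protocol with error at most $\lambda$, and put
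$$G=\sum_{x,l,m}W(l,m|x)\,|x\rangle\langle x|\otimes G_{lm}.$$
Then $0\le G\le\mathbb 1$, and $\operatorname{tr}G\rho^{\otimes n}\ge1-\lambda$ on $\overline{\mathfrak I}^{AB}$.

For $\sigma\in\mathfrak I$, the eavesdropper's unnormalised state belonging to $(l,m)$ does not depend on $m$. This remains true after applying $\mathcal N^{\otimes n}$. As $\sum_mG_{lm}=\mathbb 1$, we obtain
$$\operatorname{tr}G\tau^{\otimes n}=1/M\tag{3}$$
for $\tau\in\mathfrak E$. The left side is a polynomial in $\tau$, so (3) holds on $Z(\mathfrak E)$. Data processing under the measurement $(G,\mathbb 1-G)$ gives
$$nD(\rho\|\tau)\ge(1-\lambda)\log\frac1{\operatorname{tr}G\tau^{\otimes n}}-1.\tag{4}$$
This proves the upper bound.

Now assume $\Delta(\mathfrak I)>0$ and fix $\rho\in\overline{\mathfrak I}^{AB}$. There is a polynomial $g$ which vanishes on $\mathfrak E$ but not at $\rho$. Multiplying its terms by powers of the trace, we make it homogeneous of some degree $k$.

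Identify Hermitian cq operators on $AB$ with $\mathbb R^{\mathcal X}\otimes\mathrm{Herm}(B)$. For $\sigma\in\mathfrak I$, write $\sigma_{AE}=\sum_x|x\rangle\langle x|\otimes\sigma_x$ and set
$$\mathcal L_\sigma=\{(\operatorname{tr}\sigma_xH)_x:\ H\in\mathrm{Herm}(E)\}.$$
As $\mathcal N$ ranges over all Hermiticity-preserving linear maps, $(\mathrm{id}\otimes\mathcal N)(\sigma_{AE})$ ranges over $\mathcal L_\sigma\otimes\mathrm{Herm}(B)$. The completely positive maps have nonempty interior among these maps. Hence $g$ vanishes on this whole subspace.

By polarisation, the symmetric $k$-linear form of $g$, viewed as a linear functional on the $k$-th tensor power, vanishes on
$$\mathcal L\otimes\mathrm{Herm}(B^k),\qquad\text{where }\mathcal L=\sum_{\sigma\in\mathfrak I}\mathcal L_\sigma^{\otimes k}.$$
It does not vanish at $\rho^{\otimes k}=\sum_{x\in\mathcal X^k}|x\rangle\langle x|\otimes\rho_x$. So there is $a\in\mathcal L^\perp$ with $|a(x)|\le1$ and $\sum_xa(x)\rho_x\ne0$.

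Orthogonality to $\mathcal L$ means that $\sum_xa(x)\,\sigma_{x_1}\otimes\dots\otimes\sigma_{x_k}=0$ for all $\sigma\in\mathfrak I$. The bit $K$ which equals $\pm1$ with probabilities $(1\pm a(x))/2$ is therefore perfect for $\mathfrak I$. It has $I(K;B^k)>0$ at $\rho$, and hence in a neighbourhood of $\rho$.

Finitely many such neighbourhoods cover $\overline{\mathfrak I}^{AB}$. Generate the corresponding bits from disjoint blocks. The resulting tuple is perfect, and its mutual information with the receiver is bounded away from zero by compactness. Lemma 7 gives a positive rate. ∎

## V. Tap sources without state knowledge

For $x\in\mathcal X^n$, let $x_j\in\mathcal X_j^n$ now denote its $j$-th component word. Because marginals have full support, a sender matrix is perfect for a tap source if and only if
$$\sum_{x_{S^c}}q^n_{S^c}(x_{S^c})\,W(l,m|x_S,x_{S^c})\quad\text{is independent of }m\tag{5}$$
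for all $S$, $q\in\mathcal Q_S$, $l$ and $x_S$.

Let $A_j$ be the operator which averages a function of $x$ over all permutations of the word $x_j$. The $A_j$ are commuting projections. For $J\subset[r]$, put
$$P_J=\prod_{j\notin J}A_j,\qquad\Pi_J=P_J\prod_{j\in J}(1-A_j),\qquad\text{so that}\quad P_{J'}=\sum_{J\subset J'}\Pi_J.\tag{6}$$
A *type function* is a function of the types of $x_1,\dots,x_r$. Multiplication by a type function commutes with every $A_j$.

**Lemma 8.** Fix $p\in\overline{\mathcal P}$ and a chain $T\leftarrow U\leftarrow X^k$. Put
$$h_J=\frac1k\Big(\min_{\overline{\mathfrak I}_p}I(U;B^k|T)-I(U;X_J^k|T)\Big),$$
and assume $h_\emptyset>0$. For every $\gamma>0$ and all large $n$, there is a substochastic matrix $W_0(l,u|x)$ on $\mathcal X^n$, with $2^{O(n)}$ outputs, having the following properties.

1. Given $l$, the receiver recovers $u$ with probability $1-o(1)$, uniformly on $\overline{\mathfrak I}_p$. Missing mass counts as failure.
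2. For each $J$, the function $P_JW_0(l,u|x)$ depends on $x$ only through $x_J$. For some stochastic matrix $Q_J$ and all arguments,
$$P_JW_0(l,u|x)\le2^{-n(h_J-\gamma)}Q_J(l|x_J).$$

*Proof. Inner protocol.* Consider the source with sender $(U,T)$, receiver $(B^k,T)$ and eavesdropper $T$, derived from $\overline{\mathfrak I}_p$. It has one marginal, so it is regular. By (1), its capacity is at least $kh_\emptyset$.

Run a protocol for it on $b/k$ copies, with error and index at most $\lambda\le1/2$. Call the key $Y\in\mathcal Y$, and include the values of $T$ in the public message $\Lambda$. Data processing gives $I(Y;X_J^b|\Lambda)\le(b/k)I(U;X_J^k|T)$. For large $b$ we can therefore ensure
$$H(Y|\Lambda X_J^b)\ge b(h_J-\gamma/4)\quad\text{for all }J.$$
Fano's inequality gives $\log|\mathcal Y|\le2b\log\dim B+3$. Choosing first $\lambda$ small and then $b$ large, we also have $1+4\lambda\log|\mathcal Y|\le b\gamma/4$.

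*Preprocessing.* Independently for each $j$, the sender draws a type from the distribution of the type of a $p_j^n$-distributed word. She replaces $x_j$ by a word $\tilde x_j$ of that type, chosen uniformly among those nearest to $x_j$ in Hamming distance.

This operation commutes with permutations. Hence $\tilde x_j$ has law exactly $p_j^n$ whenever $x_j$ is uniform on a type class, whichever class that is. If $x\sim p^n$, then $\tilde x\sim p^n$, and the expected number of changed letters is $O(\sqrt n)$.

*Outer protocol.* Apply the inner protocol to $N=\lfloor n/b\rfloor$ blocks of $\tilde x$, and let $u=(Y_1,\dots,Y_N)$. Colour $\mathcal Y^N$ greedily so that distinct words at distance at most $4\lambda N$ receive different colours. This needs at most $2^N|\mathcal Y|^{4\lambda N}\le2^{Nb\gamma/4}$ colours. The message $l$ consists of $\Lambda_1,\dots,\Lambda_N$ and the colour of $u$. Discard the outcome unless
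$$\prod_{t=1}^N\Pr(Y_t\mid\Lambda_t,\tilde x_{J,t})\le2^{-Nb(h_J-\gamma/2)}\quad\text{for all }J.\tag{7}$$
Here $\tilde x_{J,t}$ is the $t$-th block of $\tilde x_J$, and the probabilities are those of the inner protocol under $p$. This defines $W_0$.

Under $p$, condition (7) holds with probability $1-o(1)$ by the law of large numbers. If the receiver's systems had been generated from $\tilde x$, the block errors would be independent, each with probability at most $\lambda$. With probability $1-o(1)$, the actual systems differ from these in $o(N)$ blocks. So with probability $1-o(1)$ fewer than $2\lambda N$ blocks are wrong, and the colour then determines $u$. This proves 1.

Applying $P_J$ makes $\tilde x_{J^c}$ exactly $p_{J^c}^n$-distributed and independent of $\tilde x_J$. Thus $P_JW_0$ depends only on $x_J$. By (7), it is at most $2^{-Nb(h_J-\gamma/2)}\Pr(\Lambda_1,\dots,\Lambda_N|x_J)$. Taking for $Q_J$ this conditional law times a uniform colour proves 2. ∎

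The next lemma is proved in Appendix A.

**Lemma 9.** Let $p\in\Sigma$. For $J\subsetneq[r]$, let $\mathcal Z_J\subset\Sigma$ be Zariski closed, and let $\theta_J\ge0$ be nondecreasing in $J$. Assume that $\theta_J<\min_{q\in\mathcal Z_J}D(p\|q)$ whenever $\theta_J>0$.

For each $\eta\in(0,1)$ there is a constant $C$ such that, for all large $n$, there are type functions $a_J\ge0$ and $e_J$ on $\mathcal X^n$, indexed by $J\subset[r]$, with the following properties.

1. $\sum_Ja_J\le1+\eta$, $\ a_{[r]}\le1$, and $\mathbb E_pa_{[r]}\ge1-\eta$.
2. $e_{[r]}=0$, and $|e_J|\le C2^{-n\theta_J}$ for $J\ne[r]$.
3. The function $v_J=\sum_{J'\supset J}(a_{J'}+e_{J'})$ satisfies $\mathbb E_qv_J=0$ for all $J\ne[r]$ and $q\in\mathcal Z_J$.

**Proposition 10.** Let $p\in\overline{\mathcal P}$ and $0<R<\Phi(p)$. For large $n$ there is a sender matrix on $\mathcal X^n$, perfect for $\mathfrak I$, with $I(K;\Lambda B^n)>nR$ on $\overline{\mathfrak I}_p$.

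*Proof. Parameters.* The tap set $[r]$ does not occur, since otherwise $d_{[r]}=0$ and data processing would give $\Phi(p)=0$.

Fix $R'\in(R,\Phi(p))$ and a chain with $h_S+d_S(p)>R'$ for all $S$. Since some $d_S(p)$ vanishes, $h_\emptyset>0$. Put
$$\mathcal Z_J=\bigcup_{S\supset J}Z(\mathcal Q_S),\qquad\delta_J=\min_{S\supset J}d_S(p).$$
As $h_J\ge h_S$ for $J\subset S$, we have $h_J+\delta_J>R'$. For $c_0$ large and $\gamma>0$ small, the numbers $\theta_J=\max\{0,\min\{\delta_J,c_0\}-\gamma\}$ satisfy the hypotheses of Lemma 9, and
$$h_J+\theta_J\ge R'+2\gamma\qquad(J\ne[r]).\tag{8}$$

*Hashing.* Take $W_0$ from Lemma 8, and let $M=\lceil2^{nR'}\rceil$. For a uniformly random function $f$ with values in $[M]$, set
$$W(l,m|x)=\sum_{u:f(u)=m}W_0(l,u|x),\qquad F(l,m|x)=W(l,m|x)-\frac1M\sum_{m'}W(l,m'|x).$$
Fix $J,l,m,x$, and write
$$w_u=P_JW_0(l,u|x),\qquad w=\sum_uw_u,\qquad w^*=2^{-n(h_J-\gamma)}Q_J(l|x_J).$$
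Then $P_JF(l,m|x)=\sum_u(\mathbb 1[f(u)=m]-1/M)\,w_u$. The summands are independent, centred and bounded by $w^*$, with total variance at most $ww^*/M$. By Bernstein's inequality, except with probability $2e^{-n^2}$,
$$|P_JF(l,m|x)|\le\sqrt{2n^2ww^*/M}+n^2w^*\le\frac w{nM}+2n^3w^*.$$
There are $2^{O(n)}$ choices of $J,l,m,x$, so one $f$ satisfies all these bounds. Put $\mu_J(l|x)=\max_m|P_JF(l,m|x)|$. Summing over $l$ and using (8) gives, for all $x$ and $J\ne[r]$,
$$2^{-n\theta_J}M\sum_l\mu_J(l|x)\le\frac1n+4n^32^{-n\gamma}.\tag{9}$$

*Correction.* With the functions from Lemma 9, define
$$W'=\sum_Ja_J\,P_JW+\sum_J\big(e_J\,P_JF+|e_J|\,\mu_J\big).\tag{10}$$
Every summand is nonnegative, so $W'\ge a_{[r]}W$. By (9) and $\sum_mP_JF=0$, the total mass $\sum_{l,m}W'(l,m|x)$ is at most $1+2\eta$ for large $n$. Divide $W'$ by $1+2\eta$, and assign the missing mass to a new public symbol accompanied by a uniform key. This is the desired sender matrix.

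*Secrecy.* Up to the constant factor and terms independent of $m$, the matrix equals
$$\sum_J(a_J+e_J)P_JF=\sum_Jv_J\,\Pi_JF,$$
by (6). Fix $S$ and $q\in\mathcal Q_S$. We show that each term on the right averages to zero over $x_{S^c}\sim q_{S^c}^n$, which gives (5).

If $J\not\subset S$, choose $j\in J\setminus S$. Then $A_j(v_J\Pi_JF)=v_JA_j\Pi_JF=0$. Since $q_j^n$ is permutation invariant, the average vanishes.

If $J\subset S$, then $\Pi_JF$ depends only on $x_J$, by Lemma 8. It suffices to show that the average $\bar v(x_S)$ of $v_J$ over $x_{S^c}$ is zero. For every product law $q'_S$, the point $(q'_S,q_{S^c})$ lies in $\mathcal Q_S\subset\mathcal Z_J$. Lemma 9 thus gives $\mathbb E_{q'_S}\bar v=0$. The probabilities of the different tuples of types are linearly independent polynomials in $q'_S$. Since $\bar v$ is a type function, $\bar v=0$.

*Reliability.* The receiver guesses $u$ and outputs $f(u)$. Because $W'\ge a_{[r]}W$, his success probability on $\overline{\mathfrak I}_p$ is at least $(1-\eta-o(1))/(1+2\eta)\ge1-4\eta$. The key is uniform, so Fano's inequality yields
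$$I(K;\Lambda B^n)\ge(1-4\eta)nR'-1.$$
This exceeds $nR$ for small $\eta$ and large $n$. ∎

*Proof of Theorem 4.* Achievability follows from Proposition 10 and Lemma 7.

For the converse, take a perfect protocol with error at most $\lambda$. Fix $p\in\overline{\mathcal P}$ and $S$ with $d_S(p)<\infty$, and let $q\in Z(\mathcal Q_S)$ attain $d_S(p)$. Let $P$ and $Q$ be the laws of $(K,\Lambda,X_S^n)$ under $p^n$ and $q^n$, and set $\tilde Q=\pi\otimes Q_{\Lambda X_S^n}$.

Condition (5) consists of polynomial identities, so it holds at $q$. Thus $Q=\tilde Q$, and
$$\log M-H_P(K|\Lambda X_S^n)\le D(P\|\tilde Q)=D(P\|Q)\le n\,d_S(p).\tag{11}$$
Choose $U=(K,\Lambda)$ and $T=\Lambda$. On $\overline{\mathfrak I}_p$, Fano's inequality and (11) give
$$\begin{aligned}I(U;B^n|T)-I(U;X_S^n|T)&=H(K|\Lambda X_S^n)-H(K|\Lambda B^n)\\&\ge(1-\lambda)\log M-1-n\,d_S(p).\end{aligned}$$
Hence $n\Phi(p)\ge(1-\lambda)\log M-1$. ∎

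## VI. Tap sources with sender marginal information (SMI)

*Proof of Theorem 5.* Only the inequality $K^0_{\to,SMI}\ge K_{\to,SMI}$ needs proof. Let $0<R<K_{\to,SMI}(\mathfrak I)$, and let $\mathcal S_p$ be the family of tap sets occurring in $\mathfrak I_p$. By (1), there are $k$ and $\gamma>0$ such that each $p\in\mathcal P$ has a chain with
$$\inf_{\mathfrak I_p}I(U;B^k|T)-\max_{S\in\mathcal S_p}I(U;X_S^k|T)>k(R+3\gamma).$$

Each of these informations is a difference of two conditional entropies of $B^k$ or of $X_S^k$. The Alicki–Fannes continuity bound [19] does not involve the dimension of the conditioning system. So there is $\delta>0$ such that changing $\rho_{AB}$ by at most $2\delta$ in trace norm changes each information by at most $k\gamma$, for every chain.

Using a finite partition of the state space into sets of diameter at most $\delta$, divide $\mathcal P$ into finitely many classes. Arrange that within each class $\mathcal S_p$ is constant, and the sets $\mathfrak I_p^{AB}$ are at Hausdorff distance at most $\delta$.

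Consider the subsource belonging to one class, and fix $p_0$ in that class. For this subsource, $d_S=\infty$ unless $S\in\mathcal S_{p_0}$. The chain of $p_0$ therefore shows that $\Phi\ge R+\gamma$ on the closure of the class. Proposition 10 and Lemma 7 give perfect protocols for the subsource with $M_n=\lfloor2^{nR}\rfloor$. A sender with SMI announces her class and runs its protocol. ∎

## VII. Discussion of regularity under perfect secrecy

### A. Operational significance of SMI for regular sources

**Example 11.** Let $X_1,X_2$ be independent uniform bits, and let $X_3$ be independent of them with law $\vartheta$. Let $\Theta_1,\Theta_2$ be disjoint nonempty compact sets of laws of full support. For $\vartheta\in\Theta_1$, the receiver sees $X_1$ and the eavesdropper sees $X_2$. For $\vartheta\in\Theta_2$, these roles are exchanged.

This tap source is regular, and $K_\to=K_{\to,SMI}=K^0_{\to,SMI}=1$. In contrast,
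$$K^0_\to=\min\big\{1,\ D(\Theta_1\|Z(\Theta_2)),\ D(\Theta_2\|Z(\Theta_1))\big\},\tag{12}$$
where $D$ is minimised over both sets. Indeed, for $\vartheta\in\Theta_1$, the term $S=\{1\}$ in $\Phi$ equals $D(\vartheta\|Z(\Theta_2))$ for every chain. The term $S=\{2\}$ is at most $1$, with equality for $U=X_1$ and constant $T$. The case $\vartheta\in\Theta_2$ is symmetric.

*Two states.* If $\Theta_i=\{\vartheta_i\}$, then (12) takes every value in $(0,1]$. For coins with biases $0.4$ and $0.6$, it equals $0.2\log1.5\approx0.117$.

*Two intervals.* If $X_3$ is binary and $\Theta_2$ is infinite, then $Z(\Theta_2)$ is the whole simplex. So $K^0_\to=0$ for any two nondegenerate intervals, however far apart they are.

*A point and an arc.* Let $X_3$ be ternary, $\Theta_1$ a point and $\Theta_2$ an arc of a circle. Then $K^0_\to=0$ exactly when the point lies on the continuation of the arc.

Two states also suffice to lose the entire capacity. Drop $X_3$, and instead bias $X_1$ in the state where the eavesdropper reads it. These are two states of the irregular source used in the proof of [1, Theorem 21]. They form a regular source with $K_\to=1$. But $d_{\{1\}}$ vanishes at the uniform marginal, so $K^0_\to=0$.

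### B. A lower bound on the security index

The following quantitative form of Zariski closure is derived in Appendix B.

**Lemma 12.** Let a bounded semialgebraic set $\mathcal A$ be the increasing union of sets $\mathcal A_t$, $t\in\mathbb N$, and let $z\in Z(\mathcal A)$. There are $t$ and $C_0$ such that every polynomial $g$ satisfies
$$|g(z)|\le C_0^{\deg g}\sup_{\mathcal A_t}|g|.$$

*Proof of Theorem 6.* Suppose that a protocol with $M\ge2^{nR}$ and error at most $\lambda$ has index at most $s=2^{-Cn}$ on $\mathfrak I$. By Pinsker's inequality, $\|\rho_{K\Lambda E^n}-\pi\otimes\rho_{\Lambda E^n}\|_1\le\sqrt{2s}$. The sets $\mathfrak E$ and $\mathcal Q_S$ are semialgebraic by the Tarski–Seidenberg theorem [20]. The constants $C_i$ below do not depend on $n$, $C$ or the protocol.

First let $R>\Delta(\mathfrak I)$. Let $\mathcal A_t$ consist of the states (2) with $\mathcal N$ trace non-increasing and denominator at least $1/t$. On $\mathcal A_t$, identity (3) holds up to an error of $t^n\sqrt{2s}$. For a pair $(\rho,\tau)$ attaining $\Delta(\mathfrak I)$, Lemma 12 gives
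$$\operatorname{tr}G\tau^{\otimes n}\le1/M+C_1^n\sqrt s\le2^{1-nR}$$
if $C$ is large. This contradicts (4) when $n$ is large and $\lambda$ is small.

Now let $\mathfrak I$ be a tap source, and fix $p$ with $\Phi(p)<R$. For each $S$ with $d_S(p)<\infty$, use the notation of (11), and let $\mathcal B$ be the event $\{Q>2\tilde Q\}$. Let $\mathcal A_t$ consist of the points of $\mathcal Q_S$ which arise from a state whose marginal is everywhere at least $1/t$.

With $\mathcal B$ held fixed, $Q(\mathcal B)-\tilde Q(\mathcal B)$ is a polynomial of degree at most $rn$ in the underlying law. On $\mathcal A_t$ its modulus is at most $t^n\sqrt{2s}$. Lemma 12 yields
$$Q(\mathcal B)\le2\big(Q(\mathcal B)-\tilde Q(\mathcal B)\big)\le C_2^n\sqrt s.$$
Since $D(p\|q)<\infty$, we have $P\le C_3^nQ$. Thus $P(\mathcal B)\le2^{-n}$ if $C$ is large. Using $Q\le M\tilde Q$ on $\mathcal B$, we obtain
$$D(P\|\tilde Q)\le D(P\|Q)+1+2^{-n}\log M.$$
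The converse proof of Theorem 4 now gives $n\Phi(p)\ge(1-\lambda-2^{-n})\log M-2$. This is false when $n$ is large and $\lambda$ is small. ∎

For semialgebraic $\Theta_1,\Theta_2$ in Example 11, exponential decay is attainable at rate one. The sender chooses and announces $i$ according to the type of $X_3^n$, and uses $X_i^n$ as the key. The index is $n$ times the probability of a wrong choice. The best possible index is therefore zero at rates below (12), and $2^{-\Theta(n)}$ at all larger rates up to one.

## VIII. Conclusion

For tap sources, the security index in [1] can be reduced to zero without loss of rate if the sender knows her marginal. If she does not, Theorem 4 gives the exact loss. No regularity condition which admits all finite sources can remove it. For semialgebraic tap sources, allowing a superexponentially small index recovers none of it.

For general cqq sources, we have decided when the perfect-secrecy capacity is positive, but we have not determined its value. The correction (10) relies on commuting averaging operators. Extending it to correlated components, or to eavesdroppers who observe arbitrary functions of the sender's letter, remains open.

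## Appendix A: Proof of Lemma 9

An *estimator* of length $\ell$ for a polynomial $g$ on $\Sigma$ is a function on $\mathcal X^\ell$ with mean $g(q)$ for every $q\in\Sigma$. Estimators on disjoint letters can be multiplied. An estimator of length at most $n$ can be regarded as a function on $\mathcal X^n$. Applying $A_1\cdots A_r$ then makes it a type function, while preserving its means and its upper and lower bounds. It therefore suffices to construct estimators of length at most $n$.

*Parameters.* Call $J\subsetneq[r]$ *active* if $\theta_J>0$. Choose $\xi>0$ and a neighbourhood $O$ of $p$ in $\mathfrak P(\mathcal X)$ such that
$$D(p'\|q)\ge\theta_J+2\xi\qquad(p'\in O,\ q\in\mathcal Z_J,\ J\text{ active}).$$
This is possible by lower semicontinuity and compactness. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)(\theta_J+\xi)>\theta_J+\xi/2$ for all $J$. On $[0,1]$, put
$$\omega(y)=\max\{0,(y-1+\varepsilon)/\varepsilon\}^{r+1}.$$
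This function is convex, and its derivatives of order at most $r$ lie in $[0,c]$, where $c=(r+1)!\,\varepsilon^{-r}$.

Let $\varphi(q)$ be the probability that $k$ letters have their type in $O$, and let $\beta_J=2^{-k(\theta_J+\xi)}$. For large $k$, the law of large numbers and the standard type bound give
$$\omega(\varphi(p))\ge1-\eta,\qquad\varphi\le\beta_J/2\ \text{ on }\mathcal Z_J\quad(J\text{ active}).$$
We also require $1/k<\xi/2$ and $2c\kappa\,2^{-k\xi}\le\eta$, where $\kappa$ is the number of chains of subsets of $[r]$. Fix such a $k$.

*Small positive polynomials.* For active $J$, take a polynomial $g_J$ with $0\le g_J\le1$ on $\Sigma$ and zero set $\mathcal Z_J$. A scaled sum of squares of finitely many defining polynomials will do. The compact set $\{\varphi\ge3\beta_J/4\}$ misses $\mathcal Z_J$. So for large $t$, the polynomial $\psi_J=\beta_J-\varphi\,(1-g_J)^t$ satisfies
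$$\beta_J/4\le\psi_J\le\beta_J\ \text{ on }\Sigma,\qquad\psi_J=\beta_J-\varphi\ \text{ on }\mathcal Z_J.\tag{A1}$$

Estimate each monomial of $\psi_J$ by the usual unbiased ratio of falling factorials of the letter counts in $\ell$ samples. The resulting estimator differs uniformly by $O(1/\ell)$ from $\psi_J$ evaluated at the empirical marginals. For some fixed $\ell$, each $\psi_J$ thus has an estimator of length $\ell$ with values in $[0,2\beta_J]$.

*Divided differences.* Let $N=\lfloor(n-r\ell)/k\rfloor$, and let $\Omega$ be the Bernstein polynomial of $\omega$ of degree $N$. For $i\le r$,
$$\Omega^{(i)}(y)=\mathbb E\big[N(N-1)\cdots(N-i+1)\,\partial^i\omega(\nu/N)\big],\qquad\nu\sim\mathrm{Bin}(N-i,y),$$
where $\partial$ is the forward difference with step $1/N$. The random variable inside lies in $[0,c]$, and it vanishes unless $\nu+i>(1-\varepsilon)N$. Consequently, for large $N$,
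$$0\le\Omega^{(i)}(y)\le c\,2^Ny^{(1-\varepsilon)N-r}.\tag{A2}$$

By the Hermite–Genocchi formula, the divided difference $\Omega[y_0,\dots,y_i]$ is $1/i!$ times the average of $\Omega^{(i)}(\sum_jt_jy_j)$ over probability vectors $(t_0,\dots,t_i)$. Repeated nodes are allowed.

For constants $y_1,\dots,y_i\in[0,1]$, a coin of bias $t_0\varphi(q)+\sum_{j\ge1}t_jy_j$ can be tossed using $k$ letters and private randomness. Toss $N-i$ such coins and average out the private randomness. This shows that $\Omega[\varphi,y_1,\dots,y_i]$ has an estimator of length $kN$ with values in $[0,c]$. For $i=0$, the values lie in $[0,1]$.

*The functions $a_J$.* For a chain $\mathbf c=(J_1\supsetneq\dots\supsetneq J_i)$ of active sets, where $0\le i\le r$, put
$$\psi_{\mathbf c}=\psi_{J_1}\cdots\psi_{J_i},\qquad\beta_{\mathbf c}=(\beta_{J_1},\dots,\beta_{J_i}),\qquad g_{\mathbf c}=\psi_{\mathbf c}\,\Omega[\varphi,\beta_{\mathbf c}].$$
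The chain *ends* at $J_i$, and the empty chain ends at $[r]$. Each $g_{\mathbf c}$ has a nonnegative estimator of length at most $kN+r\ell\le n$. Let $a_J$ be the sum of these estimators over the chains ending at $J$.

Then $a_{[r]}\le1$, and Jensen's inequality gives $\mathbb E_pa_{[r]}=\Omega(\varphi(p))\ge\omega(\varphi(p))\ge1-\eta$. Each nonempty chain contributes at most $2c\,2^{-k\xi}$ to $\sum_Ja_J$. This proves property 1.

*The functions $e_J$.* Let $J$ be active. The chains ending at a set containing $J$ come in pairs: a chain $\mathbf c$ ending at a strict superset of $J$, and its extension $\mathbf cJ$. On $\mathcal Z_J$, equation (A1) and the recursion for divided differences give
$$g_{\mathbf c}+g_{\mathbf cJ}=\psi_{\mathbf c}\big(\Omega[\varphi,\beta_{\mathbf c}]+(\beta_J-\varphi)\,\Omega[\varphi,\beta_{\mathbf c},\beta_J]\big)=\psi_{\mathbf c}\,\Omega[\beta_J,\beta_{\mathbf c}].$$
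The last factor is a constant. By monotonicity of $\theta$, all its nodes are at most $\beta_J$. Since $kN=n-O(1)$ and $(1-\varepsilon)(\theta_J+\xi)-1/k>\theta_J$, the bound (A2) shows that this constant is $O(2^{-n\theta_J})$.

Hence there is a type function $z_J=O(2^{-n\theta_J})$ which has the same mean as $\sum_{J'\supset J}a_{J'}$ at every point of $\mathcal Z_J$. For inactive $J\ne[r]$, the sum itself serves as $z_J$, because $\theta_J=0$. Define $e_{[r]}=0$ and, by downward induction,
$$e_J=-z_J-\sum_{J'\supsetneq J}e_{J'}.$$
Property 3 holds by construction, and property 2 follows from the monotonicity of $\theta$. ∎

## Appendix B: Proof of Lemma 12

We use Sadullaev's theorem [21]. If $Y\subset\mathbb C^d$ is an irreducible algebraic variety and $\mathcal K\subset Y$ is compact and not pluripolar in $Y$, then for each $z\in Y$ there is $C_0$ such that $|g(z)|\le C_0^{\deg g}\max_{\mathcal K}|g|$ for all polynomials $g$.

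The set $\mathcal A$ is a finite union of connected real-analytic semialgebraic manifolds. The complex Zariski closure of each is irreducible, with complex dimension equal to the real dimension of the manifold [20]. The point $z$ lies in such a closure $Y$, belonging to a manifold $\mathcal M$. If $\mathcal M$ is a point, the claim is immediate.

Otherwise, Baire's theorem shows that some $\overline{\mathcal A_t}$ contains a nonempty open subset of $\mathcal M$. The singular locus of $Y$ has smaller dimension, so this subset contains a compact ball $\mathcal K$ of $\mathcal M$ consisting of regular points of $Y$. Such a ball is totally real of maximal dimension, and hence not pluripolar in $Y$. Sadullaev's theorem gives the claim. ∎
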